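# The Euler Elastica Model Creates False Edges from Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising never creates an edge that is absent from the data. We prove that the Euler elastica (EE) model, which is used to avoid artifacts, does create such edges, and that it does so stably. For every choice of the model parameters we construct open sets of $C^1$ images for which the relaxed EE model has a unique global minimizer, and this minimizer jumps across curves of arbitrarily large total length. The images are ramps with a texture of arbitrarily small amplitude, and their gradients are uniformly bounded. The variation carried by the new edges nevertheless stays bounded away from zero. The result holds for a class of curvature integrands that includes the total rotation variation. The proof identifies the global minimizer with the solution of a convex contact problem for its level lines, and shows that a region of contact survives perturbation. For these images no convex relaxation of the model is exact, and neither is the penalized bilinear reformulation in the continuum.

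**Key words.** Euler elastica; jump set; curvature-based variational models; variational inequality; bilinear decomposition

**MSC codes.** 49J40, 49J45, 49N60, 68U10

## 1. Introduction

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $f$ be an image on the periodic square $\Omega=\mathbb T^2$. We study the denoising model

$$
\min_{v\in C^2(\Omega)} R(v)+\frac12\int_\Omega (v-f)^2,\qquad R(v)=\int_{\{\nabla v\ne0\}}\phi\Big(\operatorname{div}\frac{\nabla v}{|\nabla v|}\Big)|\nabla v|. \tag{1.1}
$$

For $a,b>0$, the choice $\phi(\kappa)=a+b\kappa^2$ gives the Euler elastica (EE) model [9, 14], and $\phi(\kappa)=\sqrt{a+b\kappa^2}$ gives the total rotation variation (TRV) model. Since $R$ is not lower semicontinuous on $L^1$, solutions are understood, as in [2, 15], as minimizers of

$$
E(u)=\overline R(u)+\frac12\int_\Omega(u-f)^2,\qquad \overline R(u)=\inf\Big\{\liminf_k R(v_k): v_k\in C^2,\ v_k\to u\text{ in }L^1\Big\}. \tag{1.2}
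$$

Many fast algorithms have been designed for (1.1). Tai, Hahn, and Chung [16] used an augmented Lagrangian, and Deng, Glowinski, and Tai [11] used operator splitting. Liu, Sun, Tai, Wang, and Chang [13] wrote $\nabla v=q\vec n$, penalized this bilinear relation, and obtained a convergent alternating minimization method. Convex relaxations were proposed by Bredies, Pock, and Wirth [4] and by Chambolle and Pock [8]. A common motivation, stated explicitly in [13], is that the curvature term should give results free of artifacts.

The basic rigorous form of this expectation is that denoising creates no new edges: the jump sets should satisfy $\mathcal H^1(J_u\setminus J_f)=0$. Caselles, Chambolle, and Novaga proved this for total variation [5], and later obtained continuity results [6]. Valkonen [17] named the elastica among the regularizers that their argument does not reach, and developed a method for a class of convex regularizers. Chambolle and Łasica [7] enlarged this class, and left nonconvex regularizers open. On the other hand, the structure of functions of finite relaxed curvature energy has been studied for sets [3], images [2, 15], and graphs [10, 12]. These works show that singularities can have finite energy. To our knowledge it was not known whether minimizers of (1.2) develop jumps from continuous data.

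This paper shows that they do. For all $a,b>0$ and all small $\varepsilon$, Theorem 2 gives a nonempty open set of images $f\in C^1(\Omega)$, with $\|\nabla f\|_\infty\le C$, for which (1.2) has exactly one minimizer $u$, and

$$
\mathcal H^1(J_u)\ge c/\varepsilon,\qquad |D^ju|(\Omega)\ge c .
$$

Here $D^ju$ is the jump part of $Du$. The images lie within $C\varepsilon$ of a fixed piecewise linear ramp. By openness they include trigonometric polynomials.

The mechanism is mechanical. Each level line behaves like an elastic beam. Beams obey no comparison principle, so the constraint that level lines do not cross, whose role in $\overline R$ was stressed by Masnou and Nardi [15], can become active. A whole interval of level lines is then pressed into one curve, held together by point forces where individual lines leave the bundle. There are two main difficulties. We must prove global minimality for a nonconvex relaxed energy. We must also prove that a perturbation of the data cannot break the bundle into a contact set of measure zero.

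Section 2 introduces a convex problem for the level lines. Section 3 shows that it determines the global minimizer. Section 4 constructs the false edges and proves their stability. Section 5 gives consequences for convex and bilinear reformulations, and section 6 concludes.

## 2. Model reformulation by level lines

### 2.1. A convex problem for ordered graphs

Throughout, $\phi$ is smooth and even, and for some $c>0$

$$
\phi(0)>0,\qquad \phi(\kappa)\ge\phi(0)+c\min\{\kappa^2,|\kappa|\}. \tag{2.1}
$$

This covers the EE and TRV models. Put $a_0=\phi(0)$ and $b_0=\phi''(0)>0$. Dividing $\phi,u,f$ by the same $\lambda>0$ divides $E$ by $\lambda^2$. We therefore assume without loss of generality that $a_0,b_0\le10^{-4}$.

Primes denote derivatives in $x$, and dots denote derivatives in the level $t$. We write $\mathrm D\chi=(\chi',\chi'')$ and $H=H^2(\mathbb T)$. The norms of $H$, $H^*$ and $L^p$ are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_p$. The curvature energy of a graph $y=\chi(x)$ is $\int_{\mathbb T}\mathcal L(\mathrm D\chi)$, where

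$$
\mathcal L(p,r)=\sqrt{1+p^2}\;\phi\big(r(1+p^2)^{-3/2}\big).
$$

We have $\nabla\mathcal L(0)=0$ and $\nabla^2\mathcal L(0)=\mathbf B:=\operatorname{diag}(a_0,b_0)$. Cutting off the remainder of the second-order Taylor expansion gives a smooth function $\tilde{\mathcal L}$ that equals $\mathcal L$ on a ball $\{|z|\le r_0\}$ and satisfies $\frac12\mathbf B\le\nabla^2\tilde{\mathcal L}\le2\mathbf B$ on $\mathbb R^2$.

Let $g\in C^1(\mathbb T\times\mathbb R)$ satisfy

$$
|g-y|\le2\varepsilon,\qquad \Lambda^{-1}\le g_y\le\Lambda,\qquad |g_y-1|\le a_0/4\ \text{ for }|y|\ge1/8. \tag{2.2}
$$

Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\phi$ and $\Lambda$, and $\varepsilon$ is small in terms of them. Define

$$
j_t(\chi)=\int_{\mathbb T}\Big(\tilde{\mathcal L}(\mathrm D\chi)+\int_0^{\chi(x)}(g(x,y)-t)\,dy\Big)dx .
$$

Its derivative is $A\chi-t$, where

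$$
\langle A\chi,\zeta\rangle=\int_{\mathbb T}\nabla\tilde{\mathcal L}(\mathrm D\chi)\cdot\mathrm D\zeta+g(x,\chi)\zeta .
$$

The operator $A:H\to H^*$ is Lipschitz, Gâteaux differentiable, and strongly monotone. Let $I=[-1,1]$.

**Lemma 2.1.** *There are $\psi\in W^{1,\infty}(I;H)$ and $\mu\in W^{2,\infty}(I;H^*)$ such that, with $w=\dot\psi$,*

$$
\dot\mu=t-A\psi,\qquad \mu\ge0,\qquad w\ge0,\qquad\langle\mu,w\rangle=0,\qquad\mu(\pm1)=0. \tag{2.3}
$$

*Moreover, $\|w\|\le C$.*

*Proof.* Let $\psi$ minimize $\int_Ij_t(\psi(t))\,dt$ over the closed convex cone of maps in $L^2(I;H)$ that are nondecreasing in $t$. Averaging over the cells of a uniform partition preserves this cone. By strong convexity, $\psi$ is therefore the limit of the minimizers among nondecreasing step functions.

Let $\psi_i$ be the value of such a minimizer on the cell with midpoint $s_i$. Moving either of $\psi_i,\psi_{i+1}$ toward the other is admissible, so

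$$
\langle A\psi_i-s_i,\psi_{i+1}-\psi_i\rangle\ge0\ge\langle A\psi_{i+1}-s_{i+1},\psi_{i+1}-\psi_i\rangle .
$$

Strong monotonicity gives $\|\psi_{i+1}-\psi_i\|\le C(s_{i+1}-s_i)$. Hence $\psi$ is $C$-Lipschitz.

Set $\mu(t)=\int_t^1(A\psi(s)-s)\,ds$. Variations constant in $t$ give $\mu(-1)=0$. The variations $\zeta\mathbf 1_{(t,1]}$ with $\zeta\ge0$ give $\mu(t)\ge0$. Finally, the variations $\pm\psi$ give $0=-\int_I\langle\dot\mu,\psi\rangle=\int_I\langle\mu,w\rangle$, and the last integrand is nonnegative. ∎

The measure $\mu(t)$ is the contact pressure across the line of level $t$. Differentiating (2.3) gives

$$
\ddot\mu=1-L_tw,\qquad\mu\ge0,\qquad w\ge0,\qquad\langle\mu,w\rangle=0, \tag{2.4}
$$

where

$$
L_tw=h''-k'+\gamma w,\qquad (k,h)=\mathbf C\,\mathrm Dw,
$$

with $\mathbf C=\nabla^2\tilde{\mathcal L}(\mathrm D\psi)$ and $\gamma=g_y(x,\psi)$.

More generally, a *contact system* is a solution $\mu\in W^{2,\infty}(I;H^*)$, $w\in L^\infty(I;H)$ of (2.4) with any measurable coefficients such that $\mathbf C$ is symmetric, $\frac12\mathbf B\le\mathbf C\le2\mathbf B$, and $\Lambda^{-1}\le\gamma\le\Lambda$. We write $S_t=\operatorname{supp}\mu(t)$ and $m(t)=\langle\mu(t),1\rangle$. The components of $\mathbb T\setminus S_t$ are called *gaps*.

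### 2.2. Basic estimates

**Lemma 2.2.** *In a contact system the following hold for a.e. $t$.*

1. *$w=w'=0$ on $S_t$, and $w''=h=k=0$ a.e. on $S_t$.*
2. *$L_tw=1$ outside $S_t$, and $\langle L_tw,w\rangle=\int_{\mathbb T}w$.*
3. *On a gap of length $\ell$, we have $|w|+|\mathrm Dw|+|h|+|k|\le C\ell^2$ and $|h'|\le C\ell$.*

*Proof.* The nonnegative $C^1$ function $w$ vanishes on $S_t$, which gives (1).

For fixed $\zeta\in H$, the second derivative of $t\mapsto\langle\mu,\zeta\rangle$ vanishes a.e. on the zero set of this function. Apply this to a countable dense subset of $H_0^2(K)$ for each rational arc $K$. It follows that $\ddot\mu=0$ outside $S_t$ for a.e. $t$, that is, $L_tw=1$ there. By (1) we may test this equation with $w$ on each gap. Summing over the gaps gives (2).

On a gap $K$ of length $\ell$, the same test gives

$$
c\|w\|_{H^2(K)}^2\le\int_Kw\le\ell^{5/2}\|w\|_{H^2(K)} .
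$$

This includes the case $K=\mathbb T$. Thus $|w|+|w'|\le C\ell^3$, and $h,k$ have $L^2(K)$ norms at most $C\ell^{5/2}$.

The equation reads $(h'-k)'=1-\gamma w$. Hence $h'=c_1+k+O(\ell)$ and $h=c_0+c_1x+O(\ell^2)$ on $K$, for some numbers $c_0,c_1$. The affine part has $L^2(K)$ norm at most $C\ell^{5/2}$, so it is $O(\ell^2)$ and $c_1=O(\ell)$. This bounds $h$, and then in turn $w''$, $k$ and $h'$. ∎

The next lemma is the classical dead-core comparison.

**Lemma 2.3.** *Let $c_0>0$. If $Q\in W^{2,\infty}(t_0-r,t_0+r)$ satisfies $0\le Q\le(c_0/12)^2r^4$ and $\ddot Q\ge c_0\sqrt Q$, then $Q(t_0)=0$.*

*Proof.* The function $\bar Q=(c_0/12)^2(t-t_0)^4$ satisfies the corresponding equation and dominates $Q$ at the endpoints. On a component of $\{Q>\bar Q\}$, the difference $Q-\bar Q$ would be convex and vanish at both ends. So $Q\le\bar Q$. ∎

**Lemma 2.4.** *Let $\hat\psi,\hat\mu$ be Lipschitz maps from a subinterval of $I$ into $H$ and $H^*$. Suppose that $\hat w=\partial_t\hat\psi\ge0$, $\hat\mu\ge0$, $\langle\hat\mu,\hat w\rangle=0$, and $\|\partial_t\hat\mu-t+A\hat\psi\|_*\le\sigma$. Then $P=\langle\mu-\hat\mu,\psi-\hat\psi\rangle$ satisfies*

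$$
\dot P\le-c\|\psi-\hat\psi\|^2-\langle\mu,\hat w\rangle+C\sigma^2 .
$$

*Proof.* By (2.3),

$$
\dot P\le-\langle A\psi-A\hat\psi,\psi-\hat\psi\rangle+\sigma\|\psi-\hat\psi\|-\langle\mu,\hat w\rangle-\langle\hat\mu,w\rangle .
$$

Now use strong monotonicity and Young's inequality. ∎

**Lemma 2.5.** *The solution in Lemma 2.1 satisfies, for all $t\in I$ and $\zeta\in H$,*

$$
\|\psi(t)-t\|_{W^{2,\infty}}\le C\varepsilon,\qquad m(t)\le C\varepsilon^2,\qquad|\langle\dot\mu(t),\zeta\rangle|\le C\varepsilon\|\zeta\|_{W^{2,1}}. \tag{2.5}
$$

*Moreover, $\mu(t)=0$ for $1/7\le|t|\le1/2$.*

*Proof.* Apply Lemma 2.4 with $\hat\psi=t$ and $\hat\mu=0$. For $Z=\|\psi-t\|^2+m$ we obtain

$$
\dot P\le-cZ+C\varepsilon^2,\qquad |P|\le CZ^{3/2}.
$$

So $P$ decreases wherever $|P|>C\varepsilon^3$. Since $P(\pm1)=0$, we have $|P|\le C\varepsilon^3$ on $I$. Integrating, we see that every interval of length $\varepsilon$ contains a point where $Z\le C\varepsilon^2$. The Lipschitz bound on $\psi$ gives $\|\psi-t\|\le C\varepsilon$ everywhere. Hence $\|\dot\mu\|_*\le C\varepsilon$, and then $m\le C\varepsilon^2$ everywhere.

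Put $(X_1,X_2)=\nabla\tilde{\mathcal L}(\mathrm D\psi)$. Both functions are $O(\varepsilon)$ in $L^2$, and

$$
X_2''-X_1'=t-g(x,\psi)-\dot\mu .
$$

Average this identity over a $t$-interval of length $\varepsilon$. The right side becomes a measure of total variation $O(\varepsilon)$, because $m\le C\varepsilon^2$. Hence the average of $X_2$ is $O(\varepsilon)$ in $H^1$, and so in $L^\infty$. Since $\dot X_2=h$ is bounded by Lemma 2.2, we get $\|X_2(t)\|_\infty\le C\varepsilon$ for every $t$. As $|\psi'|\le C\varepsilon$ and $\tilde{\mathcal L}_{rr}\ge b_0/2$, it follows that $|\psi''|\le C\varepsilon$. The last bound in (2.5) now follows from (2.3).

Finally, let $|t|\ge1/8+C\varepsilon$, so that $|\gamma-1|\le a_0/4$. If $S_t\ne\emptyset$, then $w$ has a zero, and $\|w'\|_2\ge\pi\|w\|_2$. Lemma 2.2(2) then gives $(1+4a_0)\|w\|_2\le1$, whence

$$
\ddot m=1-\int_{\mathbb T}\gamma w\ge1-\frac{1+a_0/4}{1+4a_0}>0 .
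$$

For a.e. $t$ with $S_t=\emptyset$ we have $m=\ddot m=0$. Thus $\ddot m\ge c\sqrt m$ a.e. in this range, and Lemma 2.3 applies with $r=1/100$. ∎

## 3. The global minimizer and its uniqueness

In this section we show that the convex problem determines the minimizer of (1.2) for images near a ramp. Let $f_0=f_0(y)$ be the periodic function equal to $y$ on $[-\frac14,\frac14]$ and to $\frac12-y$ on $[\frac14,\frac34]$. Fix numbers, depending only on $a_0$, such that

$$
\tfrac15<t_*:=\tfrac14-\sqrt{2a_0}<t_1<t_2<t_3<\tfrac14 .
$$

We assume the following.

**(H)** $f\in C^1(\Omega)$ and $|f-f_0|\le2\varepsilon$. For $|y|\le t_2$, the functions $f(x,y)$ and $f(x,\frac12-y)$ agree with functions $g^+$ and $g^-$ that satisfy (2.2).

### 3.1. The energy of one level

For a set $\Sigma$ with $C^{1,1}$ boundary, put

$$
\mathcal E_t(\Sigma)=\int_{\partial\Sigma}\phi(\kappa)\,d\mathcal H^1+\int_\Sigma(t-f).
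$$

For a band $\Sigma(\chi^+,\chi^-)=\{\chi^+(x)<y<\frac12-\chi^-(x)\}$ with $|\chi^\pm|\le t_2$, this equals

$$
\sum_\pm\int_{\mathbb T}\Big(\mathcal L(\mathrm D\chi^\pm)+\int_0^{\chi^\pm}(g^\pm-t)\,dy\Big)dx+\int_{\{0<y<1/2\}}(t-f). \tag{3.1}
$$

We also set

$$
e_0(t)=2a_0+\int_{\mathbb T}\min\{t-f_0,0\}\,dy,\qquad e_*(t)=\min\{0,t,e_0(t)\}.
$$

For $|t|\le\frac14$ we have $e_0(t)=2a_0-(\frac14-t)^2$ and $e_0(t)-t=2a_0-(\frac14+t)^2$.

Let $(\psi^\pm,\mu^\pm)$ be given by Lemma 2.1 for $g^\pm$. For $|t|\le t_1$ put $\Sigma_t=\Sigma(\psi^+(t),\psi^-(t))$ and $e(t)=\mathcal E_t(\Sigma_t)$. By (2.5), $\tilde{\mathcal L}$ and $\mathcal L$ agree near the range of $\mathrm D\psi^\pm$, and $e=e_0+O(\varepsilon)$.

For a.e. $t$, the function $s\mapsto\langle\mu^\pm(s),w^\pm(t)\rangle$ has a minimum at $s=t$, so $\langle\dot\mu^\pm,w^\pm\rangle=0$. Differentiating (3.1) therefore gives

$$
\dot e=|\Sigma_t|\in[c,1-c].
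$$

Thus $e$ has a unique zero $t^+=t_*+O(\varepsilon)$, and $e(t)-\mathcal E_t(\Omega)$ has a unique zero $t^-=-t_*+O(\varepsilon)$. Define a decreasing family of sets and a function $u$ by

$$
U_t=\begin{cases}\Omega,&t<t^-,\\ \Sigma_t,&t^-\le t<t^+,\\ \emptyset,&t\ge t^+,\end{cases}\qquad u=-1+\int_{-1}^1\mathbf 1_{U_t}\,dt. \tag{3.2}
$$

Let $\omega(t)=\min_\pm|t-t^\pm|$. The preceding formulas give, for $t\in I$,

$$
\mathcal E_t(U_t)=e_*(t)+O(\varepsilon),\qquad\mathcal E_t(\Sigma)\ge\mathcal E_t(U_t)+c\,\omega(t), \tag{3.3}
$$

whenever $\Sigma\ne U_t$ is one of $\emptyset$, $\Omega$, or (if $|t|\le t_1$) $\Sigma_t$.

**Lemma 3.1.** *There is $\eta_0>0$ with the following property. Let $\varepsilon\le\eta_0$ and $t\in I$. Let $\Sigma\ne\emptyset,\Omega$ be an open set of class $C^2$ with $\mathcal E_t(\Sigma)\le e_*(t)+\eta_0$. Then $|t|\le t_1$, and $\Sigma=\Sigma(\chi^+,\chi^-)$ with*

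$$
|\chi^\pm|\le t_2,\qquad|(\chi^\pm)'|\le1,\qquad\|\chi^\pm\|_{W^{2,1}}\le C .
$$

*Proof.* The length of $\partial\Sigma$ is at most $C$. Let $(n_1,n_2)$ be its unit normal. Let $\Sigma^x$ be the vertical slice at $x$, and $\nu(x)$ the number of boundary points on that vertical circle. Then $\nu$ is even a.e., and $\int\nu\,dx=\int_{\partial\Sigma}|n_2|$. We have

$$
a_0\nu+\int_{\Sigma^x}(t-f_0)=e_0(t)+a_0(\nu-2)+\int_{\Sigma^x\triangle\{f_0>t\}}|t-f_0|. \tag{3.4}
$$

This is at least $e_*(t)$ if $\nu\ge2$. If $\nu=0$, the left side is $0$ or $t$, so the same bound holds. Integrating in $x$ gives

$$
\int_{\partial\Sigma}\big(\phi(\kappa)-a_0|n_2|\big)\le3\eta_0 .
$$

By (2.1), $\int_{\partial\Sigma}|\kappa|\le C\sqrt{\eta_0}$ and $\int_{\partial\Sigma}(1-|n_2|)\le C\eta_0$.

The tangent of each boundary component is thus almost constant. The component is therefore not contractible, and has length at least $1$. It follows that $|n_1|\le C\sqrt{\eta_0}$ everywhere on it.

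Its lift to $\mathbb R^2$ is a graph with $|\chi'|\le C\sqrt{\eta_0}$. One circuit gives $\chi(x+j)=\chi(x)+i$ with integers $i$ and $1\le j\le C$. For small $\eta_0$ this forces $i=0$. Then $\chi(x+1)-\chi(x)$ has mean zero and vanishes somewhere. Since the component is embedded, $j=1$.

So $\nu$ is a constant, at least $2$. Now (3.4) gives $\nu=2$, $e_0(t)\le e_*(t)+3\eta_0$, and $|\Sigma\triangle\{f_0>t\}|\le C\sqrt{\eta_0}$. For small $\eta_0$, the second relation gives $|t|\le t_1$. The third, with the bound on the slopes, shows that $\Sigma=\Sigma(\chi^+,\chi^-)$ with $|\chi^\pm-t|\le C\sqrt{\eta_0}$. The $W^{2,1}$ bound follows from the bound on $\int|\kappa|$. ∎

### 3.2. Global minimality

**Theorem 1.** *Assume (H), with $\varepsilon$ sufficiently small. Then the function $u$ in (3.2) is the unique minimizer of (1.2). Every minimizing sequence of (1.1) converges to $u$ in $L^2(\Omega)$.*

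*Proof.* For every measurable $v$ with $|v|\le1$,

$$
\tfrac12\|v-f\|_2^2=\tfrac12\|1+f\|_2^2+\int_I\int_{\{v>t\}}(t-f)\,dt. \tag{3.5}
$$

Put $E_*=\frac12\|1+f\|_2^2+\int_I\mathcal E_t(U_t)\,dt$.

*Upper bound.* Mollify $\psi^\pm$ in $(x,t)$ at scale $\sigma$ and add $\sigma t$. The resulting functions $\psi_\sigma^\pm$ are smooth, with positive $t$-derivative. For $t\in[t^-,t^+]$, the curves $y=\psi^+_\sigma(x,t)$ and $y=\frac12-\psi^-_\sigma(x,t)$ foliate two disjoint bands.

Choose smooth functions $\theta_\sigma$ on $[t^-,t^+]$ that are constant near the endpoints, have derivative in $[0,1]$, and converge to the identity. Give $v_\sigma$ the value $\theta_\sigma(t)$ on both curves of index $t$, and extend it by constants. Then $v_\sigma$ is smooth and tends to $u$ in $L^1$. The coarea formula and dominated convergence give

$$
\limsup_{\sigma\to0} R(v_\sigma)\le\int_{t^-}^{t^+}\sum_\pm\int_{\mathbb T}\mathcal L(\mathrm D\psi^\pm)\,dx\,dt .
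$$

Hence $E(u)\le E_*$.

*Lower bound.* We first note that, for $|z_0|\le C\varepsilon$ and $z\in[-1,1]\times\mathbb R$,

$$
\mathcal L(z)\ge\mathcal L(z_0)+\nabla\mathcal L(z_0)\cdot(z-z_0). \tag{3.6}
$$

For $|z|\le r_0$ this is convexity. For $|z|\ge r_0$, the left side is at least $a_0+c|z|$ by (2.1), and the right side is at most $a_0+C\varepsilon|z|$.

Let $v\in C^2(\Omega)$. By Sard's theorem a.e. level is regular. For regular $t\in I$ put

$$
\Delta(t)=\mathcal E_t(\{v>t\})-\mathcal E_t(U_t),\qquad \Theta(t)=\omega(t)\,|\{v>t\}\triangle U_t|^2 .
$$

Let $\mathcal G$ be the set of regular levels for which $\{v>t\}$ satisfies the hypotheses of Lemma 3.1. The corresponding graphs $\chi^\pm(t)$ are nondecreasing in $t\in\mathcal G$ and depend continuously on $t$ in $C^2$. From (3.1), (3.6), (2.3) and $g^\pm_y\ge1/\Lambda$ we obtain, for $t\in\mathcal G$,

$$
\mathcal E_t(\{v>t\})-e(t)\ge\beta(t)+c\sum_\pm\|\chi^\pm-\psi^\pm\|_2^2,\qquad\beta:=-\sum_\pm\langle\dot\mu^\pm,\chi^\pm-\psi^\pm\rangle .
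$$

By Lemma 2.5, $\beta=0$ outside $I_0=[-\frac17,\frac17]$. If $t\notin\mathcal G$, then either $\Delta(t)\ge\eta_0/2$, or $\{v>t\}$ is $\emptyset$ or $\Omega$. Since $\omega\ge c$ on $I_0$, (3.3) yields

$$
\Delta\ge c\,\Theta+\beta\ \text{ on }\mathcal G,\qquad\Delta\ge c\,\Theta+c\mathbf 1_{I_0}\ \text{ a.e. outside }\mathcal G. \tag{3.7}
$$

For every nondecreasing $\chi\in L^2(I_0;H)$ we have

$$
-\int_{I_0}\langle\dot\mu^\pm,\chi-\psi^\pm\rangle\,dt\ge0. \tag{3.8}
$$

Indeed, $\mu^\pm$ vanishes at the ends of $I_0$, so the term with $\psi^\pm$ is zero by (2.3). The term with $\chi$ is nonnegative for step functions by summation by parts, and in general by approximation.

Let $\mathcal G'\subset\mathcal G\cap I_0$ be compact and nonempty, and let $\pi(t)$ be the smallest point of $\mathcal G'$ nearest to $t$. Apply (3.8) to $\chi^\pm\circ\pi$. The integrand is $O(\varepsilon)$, by (2.5) and Lemma 3.1. Thus $\int_{\mathcal G'}\beta\ge-C\varepsilon|I_0\setminus\mathcal G'|$. Exhausting $\mathcal G\cap I_0$ gives

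$$
\int_{\mathcal G}\beta\ge-C\varepsilon|I_0\setminus\mathcal G|,
$$

which is also true if $\mathcal G\cap I_0$ is empty. For small $\varepsilon$, (3.7) now implies $\int_I\Delta\ge c\int_I\Theta$.

Let $\bar v$ be the truncation of $v$ to $[-1,1]$. By the coarea formula and (3.5),

$$
R(v)+\tfrac12\|\bar v-f\|_2^2\ge E_*+c\int_I\omega(t)\,|\{v>t\}\triangle U_t|^2\,dt .
$$

All terms other than $R$ are continuous in $L^1$. The inequality therefore holds for every $v\in L^1$, with $\overline R$ in place of $R$. Finally, $\omega>0$ a.e., and

$$
\|v-f\|_2^2\ge\|\bar v-f\|_2^2+\|v-\bar v\|_2^2,\qquad \|\bar v-u\|_1\le\int_I|\{v>t\}\triangle U_t|\,dt .
$$

Both assertions follow. ∎

## 4. Formation of false edges and their stability

By Theorem 1, the minimizer jumps wherever $w^+$ vanishes on a rectangle in the $(x,t)$-plane. We first construct a model solution with this property, and then show that nearby contact systems share it.

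### 4.1. A traveling wave with contact

**Lemma 4.1.** *There is $\Lambda\ge2$, depending only on $a_0,b_0$, such that for every small $d>0$ there exist an odd $G\in C^1(\mathbb R)$ and an even $1$-periodic $W\in C^{1,1}(\mathbb R)$ with the following properties.*

1. *$G(z+1)=G(z)+1$ and $2/\Lambda\le G'\le\Lambda/2$.*
2. *$W=0$ on $[-d,d]$. It is smooth on $[d,1-d]$ and positive in $(d,1-d)$. Also $\int_0^1W=1$ and $30\le W''(d+)\le50$.*
3. *Let $V(\xi)=\int_0^\xi W$ and $h_0=b_0W''(d+)$. Let $M$ be the $1$-periodic extension of $\big(h_0+\frac12(\xi^2-d^2)\big)\mathbf 1_{[-d,d]}$. Then, in distributions,*

$$
M'=\xi-b_0V''''+a_0V''-G(V). \tag{4.1}
$$

*Proof.* Put $W_0(s)=1-\cos2\pi s$ and $p_*=16\pi^4b_0+4\pi^2a_0<\frac14$. Then $b_0W_0''''-a_0W_0''=-p_*\cos2\pi s$. For $\xi\in[d,1-d]$, $s=(\xi-d)/(1-2d)$ and $\sigma>0$, let

$$
\rho(\xi)=(p_1+p_2\cos2\pi s)\frac{W_0(s)}{W_0(s)+\sigma}.
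$$

Let $W$ solve

$$
b_0W''''-a_0W''=1-\rho\ \text{ in }(d,1-d),\qquad W=W'=0\ \text{ at both ends}. \tag{4.2}
$$

We require $\int_d^{1-d}\rho=\int_d^{1-d}W=1$. These are two affine equations for $(p_1,p_2)$. As $(d,\sigma)\to0$ their coefficients converge, and the limit system has the unique solution $(1,p_*)$, for which $W=W_0$. So the system is solvable for small $d,\sigma$, and $W$, as a function of $s$, tends to $W_0$ in $C^3[0,1]$.

Fix a small $\sigma$. For all small $d$, the ratio $W/W_0(s)$ extends continuously to the endpoints and lies in $[\frac12,2]$. Hence $\rho/W$ is continuous on $[d,1-d]$, symmetric about $\frac12$, and bounded above and below by positive constants independent of $d$.

Extend $W$ and $\rho$ by zero to $[-d,d]$, and then periodically. Define $G$ by $G(V(\xi))=\int_0^\xi\rho$. Then $G'(V)=\rho/W$ on $[d,1-d]$. This gives (1) and (2), since $W_0''(0)=4\pi^2$.

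Integrating (4.2) and using symmetry gives $b_0W'''(d+)=d$. Consequently, on $\mathbb T$,

$$
1-b_0W''''+a_0W''-\rho=\mathbf 1_{[-d,d]}+h_0(\delta'_{-d}-\delta'_d)-d(\delta_{-d}+\delta_d)=M'' .
$$

The two sides of (4.1) thus differ by a constant. Both are odd, so the constant is zero. ∎

We fix this $\Lambda$, and take $d$ so small that $M\ge h_0/2$ on $[-d,d]$. Then

$$
\hat w=W(t-x),\qquad\hat\mu=M(t-x)\,dx,\qquad\hat{\mathbf C}=\mathbf B,\qquad\hat\gamma=G'(V(t-x))
$$

form a contact system, with $S_t=[t-d,t+d]$.

### 4.2. Stability of the contact region

We call a contact system *$\eta$-close* if

$$
\|\mathbf C-\mathbf B\|_\infty+\|\gamma-\hat\gamma\|_\infty+\sup_t\|\mu(t)-\hat\mu(t)\|_*\le\eta .
$$

In this subsection, $o(1)$ tends to zero with $\eta$ for fixed $d$, uniformly in $t$ and in the system. The constants in $O(\cdot)$ do not depend on $d$.

Since $\mu\ge0$ and $M$ is bounded, approximating indicator functions from above and below gives

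$$
\mu(t)(K)=\hat\mu(t)(K)+o(1)\quad\text{uniformly over all arcs }K. \tag{4.3}
$$

In particular, an interval in $[t-d,t+d]\setminus S_t$ has length $o(1)$. This does not exclude small gaps, nor weak contact far from $[t-d,t+d]$. We exclude the latter first.

**Lemma 4.2.** *Let $d$ be small and fixed, and let $\eta$ be small. For an $\eta$-close system and $|t|\le3d$, the set $S_t$ lies in $(-\frac14,\frac14)$, and its extreme points satisfy*

$$
x_\pm(t)=t\pm d+o(1).
$$

*The gaps in $[x_-,x_+]$, called inner gaps, have length $o(1)$. For a.e. such $t$, the limits $h_\pm$ of $h$ at $x_\pm$ from the outer gap equal $h_0+o(1)$.*

*Proof.* The wave is invariant under simultaneous translation of $x$ and $t$. It therefore suffices to argue on an interval $|t|\le r$, with $r$ small.

Let $\zeta\in H$ vanish on $[-d-2r,d+2r]$. On $[d+2r,1-d-2r]$, let it equal $W$ composed with the increasing affine map onto $[d,1-d]$. Then $\zeta\to W$ in $H$ as $r\to0$. Put

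$$
Q(t)=\langle\mu(t),\zeta\rangle,\qquad\sigma(t)=\|w(t)-W\| .
$$

For $|t|\le r$ we have $\langle\hat\mu,\zeta\rangle=0$, so $0\le Q\le C\eta$. We prove two lower bounds for $\ddot Q$.

*First bound.* Let $\hat L$ be the operator of the wave at $t=0$, so that $\hat LW=1-M''$. Write $\iota$ for quantities that tend to zero as $(r,\eta)\to0$. We have $\int MW''=0$, and $\langle1-L_tw,w\rangle=0$ by Lemma 2.2. Hence

$$
c\sigma^2\le\langle\hat LW-1,W-w\rangle+\langle1-\hat Lw,W-w\rangle=\int_{\mathbb T}Mw''+\ddot Q+\iota .
$$

Apart from two end intervals of length $r+o(1)$, each point of $[-d,d]$ lies in $S_t$ or in a gap of length $o(1)$. Lemma 2.2 gives $\int Mw''=\iota$, and so

$$
\ddot Q\ge c\sigma^2-\iota. \tag{4.4}
$$

*Second bound.* Consider a level at which $\sigma$ is small. Then $w>0$ outside a small neighborhood of $[-d,d]$, and $S_t$ lies in that neighborhood. On the outer gap, $h$ is $C$-Lipschitz, and $\|h-b_0W''\|_2\le C(\sigma+\eta)$. Together with (4.3), this shows that, as $(\sigma,r,\eta)\to0$,

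$$
x_\pm\to\pm d,\qquad h_\pm\to h_0,\qquad\text{the lengths of the inner gaps tend to }0. \tag{4.5}
$$

In particular, $\zeta$ is convex on $[x_-,x_+]$, with $\zeta''\ge1$ where it is positive. Put $\Delta=|\zeta'(x_-)|+|\zeta'(x_+)|$, which tends to zero. On $[x_-,x_+]$ we have $\zeta\le\Delta^2$, $|\zeta'|\le\Delta$ and $\int|\zeta''|=\Delta$. Thus $Q\le C\Delta^2$.

By (2.4),

$$
\ddot Q=\int_{\mathbb T}(1-\gamma w)\zeta-k\zeta'-h\zeta'' .
$$

On the outer gap the integrand is $\big((h'-k)\zeta-h\zeta'\big)'$. That gap contributes $h_-|\zeta'(x_-)|+h_+|\zeta'(x_+)|+O(\Delta^2)$. On $[x_-,x_+]$, the functions $h$ and $k$ tend to zero uniformly, by (4.5) and Lemma 2.2. Hence there is $\sigma_0>0$ such that

$$
\ddot Q\ge\tfrac12h_0\Delta\ge c\sqrt Q\qquad\text{if }\sigma,r,\eta\le\sigma_0 .
$$

If instead $\sigma>\sigma_0$, then (4.4) gives $\ddot Q\ge\sqrt Q$ for small $r$ and $\eta$. So $\ddot Q\ge c\sqrt Q$ a.e. on $[-r,r]$.

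For fixed small $r$ and sufficiently small $\eta$, Lemma 2.3 gives $Q=0$ on $[-r/2,r/2]$. On this interval $S_t\subset[-d-2r,d+2r]$, and (4.4) gives $c\sigma^2\le\iota$ a.e. Let $\eta\to0$ and then $r\to0$. The assertions follow from (4.3) and (4.5). ∎

We now exclude inner gaps of every size.

**Lemma 4.3.** *There are $d>0$ and $\eta>0$ such that every $\eta$-close system satisfies $w=0$ a.e. on $[-d/4,d/4]^2$.*

*Proof.* We choose $d$ at the end, and take $\eta$ so small that all terms $o(1)$ are at most $d^2$. We only use levels $|t|\le3d$.

*Step 1: a potential for the pressure.* For $|s|<\frac12$ let

$$
N(s,t)=\int_{(-1/2,1/2)}(x-s)_+\,\mu(t)(dx).
$$

This function is continuous, $N_{ss}=\mu$, and $N(s,t)>0$ exactly when $s<x_+(t)$. Let $Y(\cdot,t)$ be the solution on $(-\frac12,\frac12)$ of

$$
(Y'-k)'=1-\gamma w \tag{4.6}
$$

that equals $h$ for $s>x_+(t)$. Lemmas 2.2 and 4.2 give

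$$
|Y'|\le C,\qquad Y(s,t)=h_0+O(d)\quad\text{for }|s|\le d. \tag{4.7}
$$

By (2.4), the distribution $\ddot N+h-Y$ has zero second derivative in $s$. It vanishes for $s>\frac14$, and hence everywhere. So for a.e. $s$ we have $N(s,\cdot)\in W^{2,\infty}$ and

$$
\ddot N=Y-h .
$$

From now on $s\in(-d,d)$, and we discard the null set of $s$ for which the statements holding a.e. in $(s,t)$ fail to hold for a.e. $t$.

For $t\le s$ we have $x_-(t)<s$. There $\ddot N=0$ if $s>x_+(t)$, and $\ddot N=h_0+O(d)>0$ if $s<x_+(t)$. So $N(s,\cdot)$ is convex on $[-3d,s]$. It vanishes near $-3d$ and is positive for $t\ge s$. The same argument applies after the reflection $(x,t)\mapsto(-x,-t)$, which preserves $\eta$-closeness. We obtain nondecreasing functions $T_\pm(s)=s\pm d+o(1)$ such that

$$
x_+(t)>s\iff t>T_-(s),\qquad x_-(t)<s\iff t<T_+(s).
$$

For $t\ge T_-(s)$,

$$
N(s,t)=\int_{T_-(s)}^t(t-\tau)(Y-h)(s,\tau)\,d\tau. \tag{4.8}
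$$

*Step 2: selection of a gap.* Suppose that an inner gap, at some level, meets $[-d/4,d/4]$. If it meets an inner gap, at any level, that is more than twice as long, pass to that gap, and repeat. The process stops, and the lengths of the selected gaps add up to $o(1)$.

We obtain an inner gap $K\subset(-d/2,d/2)$, of length $\ell=o(1)$ and at a level $t_0$, such that every inner gap meeting $K$ has length at most $2\ell$. For $s\in K$ we have $T_-(s)<t_0<T_+(s)$, and Lemma 2.2 gives

$$
|h(s,\tau)|+|k(s,\tau)|\le C\ell^2\qquad\text{for a.e. }\tau\in(T_-(s),T_+(s)). \tag{4.9}
$$

*Step 3: the edge of the contact set crosses $K$ at almost unit speed.* Take $s<s'$ in $K$ and put $t=T_+(s)$. The measure $\mu(t)$ has no mass to the left of $s$. By (4.3), its total mass is $2dh_0+O(d^2)$, and its mass on $[s,s']$ is $o(1)$. Hence

$$
N(s,t)-N(s',t)=(s'-s)\big(2dh_0+O(d^2)\big).
$$

On the other hand, $t-\tau=2d+o(1)$ for $\tau\in[T_-(s),T_-(s')]$. So (4.7)–(4.9) give

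$$
N(s,t)-N(s',t)=\big(T_-(s')-T_-(s)\big)\big(2dh_0+O(d^2)\big)+O(d^2\ell).
$$

Since $h_0\ge30b_0$, comparison of the two expressions yields

$$
T_-(s')-T_-(s)=s'-s+O(d\ell). \tag{4.10}
$$

*Step 4: contradiction.* For a smooth $\zeta\ge0$ supported in $K$, the nonnegative $C^1$ function $\langle\mu,\zeta\rangle$ vanishes at $t_0$. So both $\mu(t_0)$ and $\dot\mu(t_0)$ vanish on $K$. Fix $s_0\in K$ and put $T_0=T_-(s_0)$. Then

$$
\Phi(s)=N(s,t_0)-(t_0-T_0)\dot N(s,t_0)
$$

agrees a.e. on $K$ with an affine function. By (4.8) and (4.9),

$$
\Phi(s)=\int_{T_0}^{T_-(s)}(\tau-T_0)Y(s,\tau)\,d\tau-\int_{T_0}^{t_0}(\tau-T_0)Y(s,\tau)\,d\tau+O(d^2\ell^2).
$$

By (4.7) and (4.10), the first integral is $\frac12h_0(s-s_0)^2+O(d\ell^2)$.

In the second integral, the levels $\tau\le T_0+2\ell$ contribute a constant plus $O(\ell^3)$, because $|Y'|\le C$. Each remaining level satisfies $T_-(s)<\tau<T_+(s)$ for all $s\in K$, by (4.10). At these levels, (4.6) and (4.9) show that $Y(\cdot,\tau)$ is affine on $K$ up to $O(\ell^2)$. They contribute an affine function plus $O(d^2\ell^2)$.

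Thus $\frac12h_0(s-s_0)^2$ is within $Cd\ell^2$ of an affine function on $K$. But its distance in $L^\infty(K)$ from the affine functions is $h_0\ell^2/16$. Since $C$ does not depend on $d$, this is a contradiction for small $d$.

Hence no inner gap meets $[-d/4,d/4]$. For $|t|\le d/4$ this interval lies between $x_-(t)$ and $x_+(t)$, so it is contained in $S_t$. Lemma 2.2(1) completes the proof. ∎

### 4.3. The main theorem

**Theorem 2.** *Let $\phi$ be smooth and even and satisfy (2.1). In particular, $\phi$ may be the EE or TRV integrand with any $a,b>0$. There are a Lipschitz image $f_0$, constants $c,C,\varepsilon_0>0$, and nonempty open sets $\mathcal U_\varepsilon\subset C^1(\Omega)$, $0<\varepsilon<\varepsilon_0$, such that every $f\in\mathcal U_\varepsilon$ has the following properties.*

1. *$\|f-f_0\|_\infty\le C\varepsilon$ and $\|\nabla f\|_\infty\le C$.*
2. *Problem (1.2) has a unique minimizer $u$. Every minimizing sequence of (1.1) converges to $u$ in $L^2$.*
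3. *There are at least $c/\varepsilon$ disjoint $C^1$ arcs, each of length at least $c$, across which $u$ jumps by at least $c\varepsilon$. In particular,*

$$
J_f=\emptyset,\qquad\mathcal H^1(J_u)\ge c^2/\varepsilon,\qquad|D^ju|(\Omega)\ge c^3 .
$$

*Proof.* We use the normalization of section 2.1 and the ramp $f_0$ of section 3. Fix $d$ and $\eta$ from Lemma 4.3. Constants may now depend on them.

*The data.* The function $F(z)=G(z)-z$ is $1$-periodic, and $|F|\le1$. Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|y|\le\frac1{10}$ and supported in $|y|<\frac18$. For $y\in[-\frac14,\frac34]$ set

$$
f_\varepsilon(x,y)=f_0(y)+\varepsilon\,\theta(y)F(y/\varepsilon-x).
$$

Let $\delta>0$ be small and independent of $\varepsilon$. Let $\mathcal U_\varepsilon$ consist of all $f\in C^1(\Omega)$ such that

$$
\|f-f_\varepsilon\|_\infty<\delta\varepsilon,\qquad\|\nabla f\|_\infty<1+\|\nabla f_\varepsilon\|_\infty,\qquad\max_{\{|f_0|\le t_3\}}|\partial_y(f-f_\varepsilon)|<\delta .
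$$

This set is open. It is nonempty, as one sees by rounding the two creases of $f_0$. Property (1) is clear.

Let $f\in\mathcal U_\varepsilon$, $f^+=f$ and $f^-(x,y)=f(x,\frac12-y)$. Put $g^\pm=y+\theta_1(y)(f^\pm-y)$, where the cutoff $\theta_1$ equals $1$ on $[-t_2,t_2]$ and is supported in $(-t_3,t_3)$. For small $\delta$ and $\varepsilon$, these functions satisfy (2.2). So (H) holds, and Theorem 1 gives (2).

*Comparison with the wave.* We drop the superscript $+$. For $|t|\le\frac1{12}$ put

$$
\psi_\varepsilon=\varepsilon\big(x+V(t/\varepsilon-x)\big),\qquad\mu_\varepsilon=\varepsilon^2M(t/\varepsilon-x)\,dx .
$$

The function $\psi_\varepsilon$ is periodic in $x$, and $\|\psi_\varepsilon-t\|_{W^{2,\infty}}\le C\varepsilon$. Equation (4.1) says that

$$
\dot\mu_\varepsilon=t-b_0\psi_\varepsilon''''+a_0\psi_\varepsilon''-f_\varepsilon(x,\psi_\varepsilon).
$$

Since $\nabla\tilde{\mathcal L}(z)=\mathbf Bz+O(|z|^2)$, it follows that

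$$
\|\dot\mu_\varepsilon-t+A\psi_\varepsilon\|_*\le C\varepsilon(\varepsilon+\delta). \tag{4.11}
$$

We integrate the inequality of Lemma 2.4. The boundary terms are $O(\varepsilon^3)$ by (2.5), so

$$
\int_{-1/12}^{1/12}\big(\|\psi-\psi_\varepsilon\|^2+\langle\mu,\dot\psi_\varepsilon\rangle\big)\,dt\le C\varepsilon^2(\varepsilon+\delta^2).
$$

Consider the intervals $[(2j-1)\varepsilon,(2j+1)\varepsilon]$, $j\in\mathbb Z$, contained in $[-\frac1{12},\frac1{12}]$. On at least half of them the integral is at most $C\varepsilon^3(\varepsilon+\delta^2)$. Fix such a $j$, and rescale:

$$
\tilde\psi(\tau)=\varepsilon^{-1}\psi(2j\varepsilon+\varepsilon\tau)-2j,\qquad\tilde\mu(\tau)=\varepsilon^{-2}\mu(2j\varepsilon+\varepsilon\tau),\qquad\tau\in I .
$$

Then $(\tilde\mu,\partial_\tau\tilde\psi)$ is a contact system. With $\hat\psi=x+V(\tau-x)$,

$$
\int_I\big(\|\tilde\psi-\hat\psi\|^2+\langle\tilde\mu,\hat w\rangle\big)\,d\tau\le C(\varepsilon+\delta^2). \tag{4.12}
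$$

*The rescaled system is $\eta$-close.* Here $o(1)$ tends to zero as $(\varepsilon,\delta)\to0$, uniformly in $f$ and $j$. Both $\tilde\psi$ and $\hat\psi$ are uniformly Lipschitz in $\tau$, so (4.12) gives $\sup_\tau\|\tilde\psi-\hat\psi\|=o(1)$. Hence

$$
\gamma=G'(\tilde\psi-x)+O(\delta)=\hat\gamma+o(1).
$$

Also $\mathbf C=\mathbf B+O(\varepsilon)$ by (2.5).

By (2.3) and (4.11), $\partial_\tau(\tilde\mu-\hat\mu)=o(1)$ in $H^*$. So $\tilde\mu(\tau)-\hat\mu(\tau)=\nu+o(1)$, with $\nu\in H^*$ independent of $\tau$. We have $\int_0^1\hat w\,d\tau=1$ for every $x$, and $\hat w\hat\mu=0$. For $\zeta\in H$ it follows that

$$
\langle\nu,\zeta\rangle=\int_0^1\langle\nu,\zeta\hat w\rangle\,d\tau=\int_0^1\langle\tilde\mu,\zeta\hat w\rangle\,d\tau+o(1)\|\zeta\|=o(1)\|\zeta\| .
$$

The last step uses $|\langle\tilde\mu,\zeta\hat w\rangle|\le\|\zeta\|_\infty\langle\tilde\mu,\hat w\rangle$ and (4.12). Thus the system is $\eta$-close once $\delta$ and $\varepsilon_0$ are small.

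*The jumps.* By Lemma 4.3, $\psi(x,t)$ does not depend on $t$ for $|x|\le d/4$ and $|t-2j\varepsilon|\le d\varepsilon/4$. Let

$$
\Gamma_j=\{(x,\psi(x,2j\varepsilon)):|x|<d/4\}.
$$

By (3.2), $u\le2j\varepsilon-d\varepsilon/4$ just below $\Gamma_j$, and $u\ge2j\varepsilon+d\varepsilon/4$ just above it. Since $\overline R(u)\ge a_0|Du|(\Omega)$, we have $u\in BV(\Omega)$. Its one-sided traces therefore exist $\mathcal H^1$-a.e. on $\Gamma_j$ [1, Theorem 3.77], and they differ by at least $d\varepsilon/2$.

The arcs are disjoint, because $\psi(x,2j\varepsilon)=\varepsilon\big(2j+\hat\psi(x,0)+o(1)\big)$. There are at least $c/\varepsilon$ of them, which proves (3). ∎

## 5. Consequences for convex and bilinear reformulations

Theorem 2 separates (1.2) from convex models. The proof uses the standard device of averaging a minimizer with its translates, localized versions of which underlie [7, 17].

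**Corollary 5.1.** *Let $f\in\mathcal U_\varepsilon$, and let $u$ be the minimizer of (1.2). There is $\sigma>0$ such that the following hold for every proper convex functional $\mathcal C$ on $L^2(\Omega)$.*

1. *If $\mathcal C\le\overline R$, then $\inf_v\big(\mathcal C(v)+\frac12\|v-f\|_2^2\big)\le E(u)-\sigma$.*
2. *If $\mathcal C$ is translation invariant, then any minimizer $v$ of this convex problem satisfies $\|v-u\|_2\ge\sigma$.*

*Proof.* Write $v_z=v(\cdot+z)$ and $v^\vartheta=(1-\vartheta)v+\frac\vartheta2(v_z+v_{-z})$. Then

$$
\frac{d}{d\vartheta}\Big|_{\vartheta=0}\|v^\vartheta-f\|_2^2\le-\|v_z-v\|_2\big(\|v_z-v\|_2-\|f_z-f\|_2\big). \tag{5.1}
$$

Since $f\in H^1$ and $u\notin H^1$, there is $z$ with $\|u_z-u\|_2>\|f_z-f\|_2$. So $\|u^\vartheta-f\|_2<\|u-f\|_2$ for some small $\vartheta>0$. If $\mathcal C\le\overline R$, convexity gives $\mathcal C(u^\vartheta)\le\overline R(u)$. This proves (1).

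In case (2) we have $\mathcal C(v^\vartheta)\le\mathcal C(v)$, so (5.1) forces $\|v_z-v\|_2\le\|f_z-f\|_2$. Hence $2\|u-v\|_2\ge\|u_z-u\|_2-\|f_z-f\|_2$. ∎

The continuum counterpart of the penalized bilinear model of [13] is

$$
E_\alpha(v,\vec n,q)=\int_\Omega\phi(\operatorname{div}\vec n)\,q+\frac\alpha2|\nabla v-q\vec n|^2+\frac12(v-f)^2,
$$

defined on smooth triples with $|\vec n|=1$ and $q\ge0$.

**Corollary 5.2.** *Let $f,u,\sigma$ be as in Corollary 5.1. For every $\alpha>0$ we have $\inf E_\alpha\le E(u)-\sigma$. Along every minimizing sequence of $E_\alpha$, the images converge in $L^2$ to a limit $u_\alpha$ with $\|u_\alpha-u\|_2\ge\sigma$.*

*Proof.* Let $\varphi_\alpha(s)=\min_{q\ge0}\{a_0q+\frac\alpha2(s-q)^2\}$ be the Huber function. We claim that, for smooth $v$,

$$
\inf_{\vec n,q}E_\alpha(v,\vec n,q)=\int_\Omega\varphi_\alpha(|\nabla v|)+\tfrac12(v-f)^2 .
$$

The lower bound follows from $\phi\ge a_0$.

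For the upper bound, divide $\Omega$ into small squares with centers $z_i$. Take $\vec n=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ smooth and, on a slightly smaller square about each $z_i$, equal to an argument of $\nabla v(z_i)$. Let $q$ be $(|\nabla v(z_i)|-a_0/\alpha)_+$ times a cutoff supported in that smaller square. Then $\operatorname{div}\vec n=0$ on the support of $q$. The claim follows by letting the cutoffs fill the squares and then refining the partition.

The $L^2$ lower semicontinuous envelope of $\int\varphi_\alpha(|\nabla v|)$ is convex and translation invariant. It is at most $a_0|Dv|(\Omega)\le\overline R(v)$. The fidelity term is strongly convex, so minimizing sequences converge to the unique minimizer of the resulting convex problem. Corollary 5.1 now applies. ∎

**Remark 5.1.** Corollary 5.2 concerns the continuum energy. It does not conflict with the results of [13] on a fixed grid. Note also that, for $f\in\mathcal U_\varepsilon$, the magnitudes $q_k=|\nabla v_k|$ along a minimizing sequence of (1.1) must concentrate. Every weak limit of these measures dominates $|Du|$, and so gives positive mass to the arcs $\Gamma_j$.

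## 6. Conclusions

We have proved that the EE and TRV models create edges that are absent from the data. This happens for all parameters, for the unique global minimizer, and on open sets of $C^1$ images. The jump inclusion theorems for convex regularizers therefore do not extend to these models. For the same images, every convex lower relaxation has a strictly smaller infimum.

Our proof uses periodic boundary conditions and the smoothness of $\phi$ at zero. It does not cover the total absolute curvature $\phi(\kappa)=a+b|\kappa|$, and we leave the jump inclusion question for that model open.
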